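# SAMPLE-PATH SOLUTION OF STOCHASTIC VARIATIONAL INEQUALITIES OF DEGREE ZERO: A CODIMENSION-THREE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gürkan, Özge, and Robinson showed that sample-path approximations of a polyhedral variational inequality almost surely have solutions for all long runs, with a linear error bound, if the linearized normal map is coherently oriented. Degree theory reduces this requirement to an isolated zero of nonzero degree. We obtain the same conclusion for problems of degree zero, over closed convex semialgebraic sets. We assume that the linearized normal map has an isolated zero, that the simulation error is locally a nondegenerate random walk up to a polynomially smaller remainder, and that the topologically inessential values of the map form a set of codimension at least three. For polyhedral sets and normal maps with nonsingular pieces, the codimension condition is also necessary if the conclusion is to hold for all such simulations. For polyhedral sets and almost every Jacobian, it just says that the linearized problem is solvable for every right-hand side.

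## 1 INTRODUCTION

This paper studies when the sample-path method for stochastic variational inequalities produces a solution. One wants to solve a variational inequality defined by a set $C$ and an unobservable function $f_\infty$, and solves instead the problem defined by an estimate $f_n$ from a simulation run of length $n$.

Theorem 1 of Gürkan, Özge, and Robinson (1996) justifies this procedure when $C$ is polyhedral; see also Gürkan, Özge, and Robinson (1999). With probability one, for all large $n$, the approximate problem has solutions near a given solution $x_0$, and their error is at most a constant times the local uniform error of $f_n$. The key hypothesis is coherent orientation: the linear pieces of a certain map $H$, the linearized normal map, must have determinants of one nonzero sign. Standard arguments give the same conclusion whenever $H$ vanishes only at the origin and has nonzero degree.

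Those arguments work for every small continuous perturbation. At degree zero an arbitrarily small perturbation can remove every solution, so one must use the fact that simulation error is random. To first order, the approximate problem is $H(z)=S_n/n$, where $S_n$ is a random walk. The higher-order terms can destroy solvability only when $S_n$ is close to a certain cone $U$ of inessential values of $H$. A random walk eventually stays away from a cone of codimension three, but keeps returning to one of codimension two. We turn this observation into three results.

- Suppose that $C$ is semialgebraic, that $H$ vanishes only at the origin, and that the error has the random-walk form of Definition 2 with nonsingular covariance. Then the conclusion of Gürkan, Özge, and Robinson holds if $U$ has codimension at least three. Their theorem falls under the case $U=\emptyset$, where we make no additional assumption on the error.
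- If $C$ is polyhedral and the pieces of $H$ are nonsingular, this is the exact replacement for their sign condition. When it fails, there is a model with the same linearization and additive Gaussian noise that almost surely has no nearby solution for infinitely many $n$.
- If $C$ is polyhedral, then for almost every Jacobian the condition holds exactly when $H$ is onto.

Five sections follow. Section 2 states the results and compares them with earlier work, and Sections 3 and 4 prove them. Section 5 works out a complementarity problem on each side of the threshold. Section 6 is a summary.

## 2 VARIATIONAL INEQUALITIES AND SIMULATION NOISE

Let $C\subset\mathbb R^k$ be closed and convex, with Euclidean projector $\Pi_C$, and let $f$ map an open set $\Phi$ to $\mathbb R^k$. The variational inequality asks for $x\in C\cap\Phi$ such that

$$\langle f(x),c-x\rangle\ge0\quad\text{for all }c\in C. \tag{1}$$

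Its normal map is $f_C(z)=f(\Pi_C(z))+z-\Pi_C(z)$. If $f_C(z)=0$, then $\Pi_C(z)$ solves (1). If $x$ solves (1), then $x-f(x)$ is a zero of $f_C$ whose projection is $x$. We write $B(x,r)$ for a closed ball and put $\dim\emptyset=-\infty$.

We take $C$ to be semialgebraic. This covers polyhedra as well as second-order and semidefinite constraints. For the standard properties of semialgebraic sets we refer to Bochnak, Coste, and Roy (1998), and for those of the Brouwer degree to Facchinei and Pang (2003).

Let $x_0$ solve (1) for $f=f_\infty$. Put $z_0=x_0-f_\infty(x_0)$ and $M=df_\infty(x_0)$. The quotient $(\Pi_C(z_0+tz)-x_0)/t$ is bounded and semialgebraic in $t$, so it has a limit $D(z)$ as $t\downarrow0$. The map $D$ is semialgebraic, nonexpansive, and positively homogeneous. By equicontinuity the convergence is uniform for $\|z\|\le1$. A semialgebraic function of $t$ that tends to zero is $O(t^\theta)$ for some $\theta>0$, so

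$$\Pi_C(z_0+z)=x_0+D(z)+O(\|z\|^{1+\theta}). \tag{2}$$

The *linearized normal map* is

$$H(z)=MD(z)+z-D(z).$$

If $H^{-1}(0)=\{0\}$, there is $\mu>0$ such that $\|H(z)\|\ge\mu\|z\|$ for all $z$. We then write $\deg H$ for the degree of $H$ at $0$ on any open ball about the origin.

When $C$ is polyhedral, $D=\Pi_K$, where $K=T_C(x_0)\cap(z_0-x_0)^\perp$ is the critical cone and $T_C(x_0)$ is the tangent cone. The remainder in (2) then vanishes for small $z$ (Facchinei and Pang 2003, Chapter 4). Thus $H$ is the normal map $M_K$. It is linear on each *cell* $F+N_F$, where $F$ is a nonempty face of $K$ and $N_F$ is the normal cone of $K$ on the relative interior of $F$. We call $M$ *nondegenerate on $K$* if all these linear pieces are nonsingular. In that case $H$ has finite fibers, and so $H^{-1}(0)=\{0\}$.

**Definition 1** *A value $y\in\mathbb R^k$ is essential if there is a bounded open set $W$ with $y\notin H(\partial W)$ and $\deg(H,W,y)\ne0$. The set of all other values is denoted by $U$.*

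If $H^{-1}(0)=\{0\}$, then $U$ is empty when $\deg H\ne0$, and $0\in U$ when $\deg H=0$. If $H$ has finite fibers, then $y\in U$ exactly when every preimage of $y$ has index (local degree) zero. This includes the case of no preimage.

**Definition 2** *Put $r_n=n^{-1/2}\log n$. The sequence $\{f_n\}$ is diffusive at $x_0$, with noise space $E$, if there are $\beta>0$ and a random walk $S_n$ such that, with probability one,*

$$\sup_{\|h\|\le r_n}\|f_n(x_0+h)-f_\infty(x_0)-Mh+S_n/n\|=O(n^{-1/2-\beta}). \tag{3}$$

*The steps of $S_n$ are required to be i.i.d., with mean zero and a finite covariance matrix whose range is $E$.*

The simulation output itself need not be independent. For instance, $S_n$ could be a Gaussian walk supplied by a strong approximation. For independent replications, (3) follows from familiar conditions.

**Proposition 1** *Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., let $f_n(x)=n^{-1}\sum_{i\le n}F(x,\zeta_i)$, and let $f_\infty(x)=\mathbb EF(x,\zeta)$. Suppose that $\mathbb E\|F(x_0,\zeta)\|^2<\infty$ and that, for some $\alpha\in(0,1]$ and some $\ell$ with $\mathbb E\ell(\zeta)^2<\infty$,*

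$$\|F(x,\zeta)-F(x',\zeta)\|\le\ell(\zeta)\|x-x'\|^\alpha\quad(x,x'\in\Phi),$$

$$f_\infty(x_0+h)=f_\infty(x_0)+Mh+O(\|h\|^{1+\alpha}).$$

*Then $f_n\to f_\infty$ uniformly on compact subsets of $\Phi$ with probability one, and $\{f_n\}$ is diffusive at $x_0$. Its noise space is the range of the covariance matrix of $F(x_0,\zeta)$.*

We can now state the main theorem.

**Theorem 1** *Let $C\subset\mathbb R^k$ be closed, convex, and semialgebraic, and let $\Phi$ be open. Let $f_\infty:\Phi\to\mathbb R^k$, and let $f_1,f_2,\dots$ be random functions from $\Phi$ to $\mathbb R^k$ on one probability space. Assume:*

*a. Almost surely, the $f_n$ are continuous and converge to $f_\infty$ uniformly on compact subsets of $\Phi$.*

*b. The point $x_0$ solves (1) for $f=f_\infty$.*

*c. The function $f_\infty$ has a Fréchet derivative $M$ at $x_0$, and $H^{-1}(0)=\{0\}$.*

*d. Either $U=\emptyset$, or $\{f_n\}$ is diffusive at $x_0$ with a noise space $E$ satisfying*

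$$\dim(U\cap E)\le\dim E-3. \tag{4}$$

*Then there is $\lambda>0$ such that every sufficiently small closed ball $V$ about $x_0$ has the following property. Put*

$$\xi_n=\sup_{x\in C\cap V}\|f_n(x)-f_\infty(x)\|,\qquad X_n=\{x\in C\cap V: x\text{ solves (1) for }f=f_n\}.$$

*Almost surely, for all large $n$, the set $X_n$ is nonempty, compact, and contained in $B(x_0,\lambda\xi_n)$.*

*If (4) is weakened to $\dim(U\cap E)<\dim E$, the compactness and inclusion still hold, and $P(X_n\ne\emptyset)\to1$.*

Lemma 1 below shows that $U$ is semialgebraic, so these dimensions are defined. For continuous $f_n$, assumption (a) is the same as continuous convergence. A coherently oriented $M_K$ is a homeomorphism (Robinson 1992), and therefore has $U=\emptyset$. Hence Theorem 1 contains the theorem of Gürkan, Özge, and Robinson.

The next result is a converse.

**Theorem 2** *Let $C$ be polyhedral, let $x_0\in C$, and let $-q$ be normal to $C$ at $x_0$. Put $K=T_C(x_0)\cap q^\perp$, let $M$ be nondegenerate on $K$, and let $H=M_K$. The following are equivalent:*

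*i. $\dim U\le k-3$.*

*ii. The almost-sure conclusion of Theorem 1 holds whenever $f_\infty(x_0)=q$, $df_\infty(x_0)=M$, assumption (a) holds, and $\{f_n\}$ is diffusive at $x_0$ with noise space $\mathbb R^k$.*

*More precisely, if (i) fails, there are a function $f_\infty$ with Lipschitz derivative, satisfying $f_\infty(x_0)=q$ and $df_\infty(x_0)=M$, and a neighborhood $V$ of $x_0$ with the following property. Let $f_n=f_\infty-S_n/n$, where $S_n$ has standard normal steps. Then almost surely there are infinitely many $n$ for which (1) with $f=f_n$ has no solution in $V$.*

For most matrices the criterion can be stated without topology.

**Theorem 3** *Fix a polyhedral convex cone $K\subset\mathbb R^k$. Lebesgue-almost every $k\times k$ matrix $M$ is nondegenerate on $K$ and has the property that $\dim U\le k-3$ if and only if $M_K$ is onto.*

For $K=\mathbb R^k_+$, the map $M_K$ is onto exactly when $M$ is a Q-matrix.

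We close this section by comparing these results with earlier work. King and Rockafellar (1993) obtain approximate solutions from a subinvertibility condition. Shapiro (2003) and Lu and Budhiraja (2013) obtain existence and distributional results under strong regularity, which for polyhedral sets amounts to coherent orientation. Chen, Shapiro, and Sun (2019) give exponential convergence rates for two-stage generalized equations. We do not study limit distributions or exponential rates.

The closest existence results are the degree-theoretic stability theorems of Ha (1987), Gowda and Pang (1994), and Facchinei and Pang (2003, Chapter 5). Our proofs of the error bound and of the case $U=\emptyset$ follow their method, and we claim no novelty for those parts. To our knowledge, the treatment of $U\ne\emptyset$ and the threshold (4) are new. Section 5.1 gives a problem covered by Theorem 1 for which uniform convergence alone does not imply solvability.

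Several ingredients come from elsewhere. Howe (1983) showed that Q-matrices can have degree zero, and our first example is of his type. Kelly and Watson (1979) showed that a small change in a nondegenerate Q-matrix can destroy surjectivity, and our second example is in the spirit of their spherical geometry. The function $\rho$ in Lemma 1 is a robustness measure of the kind studied by Edelsbrunner, Morozov, and Patel (2011) and Chazal, Skraba, and Patel (2012). Lemma 2 adapts the rate-of-escape idea of Dvoretzky and Erdős (1951) to cones. Lemma 3 uses the fact that four cells meet in codimension two, which is familiar from work on branching numbers (Kuhn and Löwen 1987; Ralph 1994).

## 3 PROOF OF SUFFICIENCY

We first measure how large a perturbation the equation $H(z)=y$ can withstand. We then bound that quantity from below along a random walk.

**Lemma 1** *Suppose that $H^{-1}(0)=\{0\}$ and $U\ne\emptyset$. There is a semialgebraic, positively homogeneous, 1-Lipschitz function $\rho:\mathbb R^k\to[0,\infty)$, with zero set $U$, that has the following property. Every continuous map $G:B(0,2\|y\|/\mu)\to\mathbb R^k$ satisfying*

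$$\sup_z\|G(z)-H(z)+y\|<\rho(y)$$

*has a zero. Moreover, $\dim U<k$ if and only if $H$ is onto.*

*Proof.* For $r>0$ let $O(y,r)=\{z:\|H(z)-y\|<r\}$. This bounded open semialgebraic set has finitely many components, and $\|H-y\|=r$ on the boundary of each. Call $(y,r)$ *good* if some component $W$ has $\deg(H,W,y)\ne0$. Let $\rho(y)$ be the supremum of the good $r$, or zero if there is none.

Suppose that $(y,r)$ is good, with component $W$, and that $0<r'\le r-\|y-y'\|$. Then $\deg(H,W,y')=\deg(H,W,y)\ne0$. The left side is the sum of the degrees over those components of $O(y',r')$ that lie in $W$. Hence $(y',r')$ is good, and $\rho(y')\ge\rho(y)-\|y-y'\|$.

If $\rho(y)>0$, then $y$ is essential. Conversely, let $W$ be as in Definition 1 and let $0<r<\operatorname{dist}(y,H(\partial W))$. Each component of $O(y,r)$ lies in $W$ or misses its closure, so $(y,r)$ is good by additivity. Thus the zero set of $\rho$ is $U$. Since $U\ne\emptyset$, the function $\rho$ is finite and 1-Lipschitz. It inherits homogeneity from $H$, and in particular $\rho(y)\le\|y\|$.

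Given $G$, choose $r$ strictly between $\sup\|G-H+y\|$ and $\rho(y)$. Take a component $W$ of $O(y,r)$ with nonzero degree. Its closure lies in $B(0,2\|y\|/\mu)$, and the linear homotopy from $H-y$ to $G$ has no zero on $\partial W$. Therefore $G$ has a zero in $W$.

Next we show that $\rho$ is semialgebraic. Hardt's triviality theorem says that a semialgebraic family is semialgebraically a product over each set of some finite semialgebraic partition of its parameter space. Apply it to $O(y,r)$. Over each set of the partition, the components of $O(y,r)$ are then the fibers of finitely many semialgebraic families.

Call $y'$ *regular* if $H$ is $C^1$ with nonsingular derivative near each preimage of $y'$. The nonregular values form a semialgebraic set of dimension less than $k$. The fibers over regular values are finite, and hence of uniformly bounded size. For any regular $y'$ with $\|y'-y\|<r$ and any component $W$ of $O(y,r)$,

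$$\deg(H,W,y)=\sum_{z\in W\cap H^{-1}(y')}\operatorname{sign}\det dH(z).$$

Goodness is therefore a first-order condition on $(y,r)$. By the Tarski–Seidenberg theorem, $\rho$ is semialgebraic.

Finally, if $H$ is onto, every regular value is essential, so $\dim U<k$. If $H$ is not onto, then $U$ contains the complement of its closed range, so $\dim U=k$. ∎

**Lemma 2** *Let $S_n$ be a random walk in $\mathbb R^m$ whose i.i.d. steps have mean zero and finite nonsingular covariance. Let $\rho\ge0$ be continuous, semialgebraic, and positively homogeneous, with zero set $Z$ of dimension at most $m-3$. For each $\gamma>0$, almost surely $\rho(S_n)\ge n^{1/2-\gamma}$ for all large $n$.*

*Proof.* We use three known estimates.

- There are $c>0$ and $p\ge1$ such that $\rho(y)\ge c\operatorname{dist}(y,Z)^p$ for $\|y\|\le1$. This is the Łojasiewicz inequality (Bochnak, Coste, and Roy 1998, Section 2.6).
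- A bounded semialgebraic set of dimension at most $d$ can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon\le1$ (Yomdin and Comte 2004, Chapter 5).
- For i.i.d. steps not supported on an affine hyperplane, $\sup_vP(\|S_n-v\|\le r)=O((r/\sqrt n)^m)$, uniformly for $r\ge1$ (Esseen 1968).

Fix $0<\eta<\min\{1/2,\gamma/p\}$. For $N=2^j$ put

$$r=N^{1/2-\eta},\qquad R=\sqrt N\log N,\qquad Z_R=Z\cap B(0,R),\qquad \sigma^2=\mathbb E\|S_1\|^2.$$

Kolmogorov's inequality gives $P(\max_{n\le2N}\|S_n\|>R)=O(j^{-2})$.

Let $\tau$ be the first $n\in[N,2N]$ with $\operatorname{dist}(S_n,Z_R)\le r$, and put $\tau=\infty$ if there is none. Let $l$ be an integer with $0\le l\le r^2$. By the strong Markov property and Chebyshev's inequality, given $\tau<\infty$, the event $\|S_{\tau+l}-S_\tau\|\le2\sigma r$ has probability at least $3/4$. Counting visits and using the last two estimates above, we obtain

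$$\tfrac34r^2P(\tau<\infty)\le\sum_{n=N}^{3N}P\bigl(\operatorname{dist}(S_n,Z_R)\le(1+2\sigma)r\bigr)=O\bigl(N(R/r)^{m-3}(r/\sqrt N)^m\bigr).$$

Thus $P(\tau<\infty)=O(N^{-\eta}(\log N)^{m-3})$, which is summable in $j$.

By the Borel–Cantelli lemma, almost surely for all large $j$ and all $n\in[N,2N]$ we have $\|S_n\|\le R$ and $\operatorname{dist}(S_n,Z_R)>r$. A nearest point to $S_n$ in the closed cone $Z$ has norm at most $\|S_n\|$, so also $\operatorname{dist}(S_n,Z)>r$. Consequently

$$\rho(S_n)=R\rho(S_n/R)\ge cR(r/R)^p=cN^{1/2-p\eta}(\log N)^{1-p}.$$

For large $j$ this exceeds $n^{1/2-\gamma}$. ∎

*Proof of Theorem 1.* For $n\le\infty$ put $G_n(z)=(f_n)_C(z_0+z)$. With $h=\Pi_C(z_0+z)-x_0$ we have $\|h\|\le\|z\|$ and

$$G_n(z)-H(z)=[f_n(x_0+h)-f_\infty(x_0)-Mh]+(M-I)(h-D(z)). \tag{5}$$

By (2) and (c), there is $\varepsilon>0$ such that $B(x_0,\varepsilon)\subset\Phi$ and $\|G_\infty(z)-H(z)\|\le\mu\|z\|/2$ for $\|z\|\le\varepsilon$. Let $V=B(x_0,\delta)$, where $\delta>0$ is so small that

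$$\delta+\sup_{x\in V}\|f_\infty(x)-f_\infty(x_0)\|\le\varepsilon/2.$$

By (a), almost surely $\xi_n\to0$ and each $X_n$ is compact.

Suppose that $\xi_n\le\varepsilon/2$ and $x\in X_n$. The point $z=x-f_n(x)-z_0$ satisfies $\|z\|\le\varepsilon$, $\Pi_C(z_0+z)=x$, and $G_\infty(z)=f_\infty(x)-f_n(x)$. Hence

$$\|x-x_0\|\le\|z\|\le2\xi_n/\mu.$$

This proves the inclusion with $\lambda=2/\mu$. It remains to find a zero of $G_n$ in $B(0,\delta)$.

If $U=\emptyset$, then $\deg H\ne0$. Once $\xi_n<\mu\delta/2$, we have $\|G_n-H\|<\|H\|$ on the sphere of radius $\delta$, and homotopy invariance gives a zero.

Now let $U\ne\emptyset$, and put $y_n=S_n/n$. By the law of the iterated logarithm, almost surely $2\|y_n\|/\mu\le r_n\le\delta$ for all large $n$. Fix $0<\gamma<\min\{\beta,\theta/2\}$. By (2), (3), and (5), almost surely

$$\sup_{\|z\|\le r_n}\|G_n(z)-H(z)+y_n\|=o(n^{-1/2-\gamma}). \tag{6}$$

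Under (4), Lemma 2 applies in $E$ to the restriction of $\rho$. It gives $\rho(y_n)\ge n^{-1/2-\gamma}$ for all large $n$, almost surely. Lemma 1 then provides the required zero.

If only $\dim(U\cap E)<\dim E$, then $U\cap E$ is null in $E$. By the central limit theorem, $\sqrt n\,\rho(y_n)$ converges in distribution to an almost surely positive random variable. Thus $P(\rho(y_n)\ge n^{-1/2-\gamma})\to1$, and (6) and Lemma 1 finish the proof. ∎

*Proof of Proposition 1.* The strong law gives convergence on a countable dense set. It also bounds the Hölder constants of the $f_n$ almost surely. Uniform convergence on compact sets follows.

Put $S_n=-\sum_{i\le n}(F(x_0,\zeta_i)-f_\infty(x_0))$. Let $Y_i(h)$ be $F(x_0+h,\zeta_i)-F(x_0,\zeta_i)$ minus its mean, and for small $r$ put

$$T_n(r)=\sup_{\|h\|\le r}\Bigl\|\sum_{i\le n}Y_i(h)\Bigr\|.$$

For a class of functions with square-integrable envelope $e$, the expected supremum of the absolute centered sums is at most a universal constant times

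$$\sqrt n\,\|e\|_2\int_0^1\sqrt{1+\log N_{[\,]}(s\|e\|_2)}\,ds,$$

where $N_{[\,]}$ is the $L^2$ bracketing number (van der Vaart and Wellner 1996, Theorem 2.14.2). Each coordinate of the uncentered increments has envelope $e=\ell r^\alpha$. A net in $B(0,r)$ gives $N_{[\,]}(s\|e\|_2)=O(s^{-k/\alpha})$, uniformly in $r$. Hence $\mathbb ET_n(r)=O(\sqrt n\,r^\alpha)$.

The sequence $T_n(r)$ is a nonnegative submartingale, so Doob's inequality gives

$$P\Bigl(\max_{n\le2N}T_n(r_N)>N^{1/2-\alpha/4}\Bigr)=O\bigl(N^{-\alpha/4}(\log N)^\alpha\bigr).$$

This is summable over $N=2^j$. Since $r_n$ eventually decreases, $T_n(r_n)/n=O(n^{-1/2-\alpha/4})$ almost surely. The Taylor remainder $O(r_n^{1+\alpha})$ is smaller, so (3) holds with $\beta=\alpha/4$. ∎

## 4 NECESSITY AND THE GENERIC CASE

In this section $K$ is a polyhedral cone, $M$ is nondegenerate on $K$, and $H=M_K$. For $z\in\mathbb R^k$ and $x=\Pi_K(z)$ put

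$$K_z=T_K(x)\cap(z-x)^\perp,\qquad A_z=K_z\cap(-K_z),\qquad L_z=MA_z+K_z^\perp.$$

Only finitely many cones $K_z$ occur. Since $x\in A_z$ and $z-x\in K_z^\perp$, we have $H(z)\in L_z$. Write $H_z=M_{K_z}$, and let $R_z$ be its range, which is a closed cone. The polyhedral case of (2) gives

$$H(z+w)=H(z)+H_z(w)\quad\text{for all small }w. \tag{7}$$

**Lemma 3** *One has $R_z+L_z=R_z$. If $H(z)\in U$ and $L_z$ has codimension at most two, then $R_z\ne\mathbb R^k$.*

*Proof.* Let $Y=(A_z+K_z^\perp)^\perp$ and $Q=K_z\cap Y$. The cone $Q$ is pointed and spans $Y$, and $K_z=A_z+Q$. For $a\in A_z$, $b\in K_z^\perp$, and $p\in Y$,

$$H_z(a+b+p)=Ma+b+H_z(p). \tag{8}$$

This proves the first assertion.

Because $H$ has finite fibers, (7) shows that $H_z^{-1}(0)=\{0\}$. Hence $a+b\mapsto Ma+b$ is an isomorphism onto $L_z$, and $\dim Y=\operatorname{codim}L_z$. Let $\hat H:Y\to L_z^\perp$ be $H_z$ followed by orthogonal projection. By (8), $\hat H$ vanishes only at the origin, and $R_z=L_z+\hat H(Y)$.

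Shrinking the $L_z$-component of $H_z(p)$ in (8) to zero defines a homotopy that vanishes only at the origin. Therefore $\deg H_z=\pm\deg\hat H$. If $H(z)\in U$, then $\deg H_z=0$. This excludes $Y=\{0\}$, for then $H_z$ would be a linear isomorphism.

If $\dim Y=1$, degree zero means that $\hat H$ maps into a half-line.

If $\dim Y=2$, the boundary rays of $Q$ and of its polar divide $Y$ into four sectors, each of angle less than $\pi$. The map $\hat H$ is linear on each sector. It sends a chord of the sector to a segment missing the origin, along which the argument varies monotonically by less than $\pi$. Around the origin, a continuous argument of $\hat H$ thus has total variation less than $4\pi$. It returns to its initial value because the degree is zero. Its range therefore has length less than $2\pi$, and $\hat H$ is not onto. ∎

*Proof of Theorem 2.* Theorem 1 shows that (i) implies (ii). Suppose that $\dim U\ge k-2$. We shall take

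$$f_\infty(x)=q+M(x-x_0)+g(x-x_0),$$

where $g$ has a Lipschitz derivative, $g(0)=0$, and $dg(0)=0$. The sequence $f_n=f_\infty-S_n/n$ then satisfies (a) and is diffusive with noise space $\mathbb R^k$.

Given a small $\varepsilon>0$, choose $V$ as in the proof of Theorem 1. Almost surely for large $n$, each solution in $V$ yields, by (5), a point $z$ satisfying

$$H(z)+g(\Pi_K(z))=S_n/n,\qquad\|z\|\le\varepsilon. \tag{9}$$

By the Hewitt–Savage zero–one law, it suffices to choose $g$ and $\varepsilon$ so that, with positive probability, (9) is unsolvable for infinitely many $n$.

If $H$ is not onto, take $g=0$. The complement of its range is a nonempty open cone. It contains $S_n$ with a positive probability that does not depend on $n$, and the assertion follows.

Assume from now on that $H$ is onto. Since $0\in U$ and $H_0=H$, Lemma 3 shows that $k\ge3$.

*Step 1: choice of a value.* The subspaces $L_z$ have only finitely many intersections. Choose $y^*\in U\setminus\{0\}$ outside all those of dimension at most $k-3$. Let $z_1,\dots,z_m$ be its preimages, and abbreviate $L_{z_i}$ and $R_{z_i}$ to $L_i$ and $R_i$. Since $y^*\in\bigcap L_i$, this intersection has codimension at most two.

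Choose a subspace $L\subset\bigcap L_i$ that contains $y^*$ and has codimension exactly two. By Lemma 3 there are vectors $w_i\in L^\perp\setminus R_i$. The points $x_i=\Pi_K(z_i)$, $1\le i\le m$, are distinct, because $z_i=x_i+y^*-Mx_i$. If some $x_i$ is zero, put $w_0=w_i$. Otherwise put $w_0=0$.

*Step 2: construction of $g$.* Choose $a>0$ and an integer $b\ge2$ such that all nonzero $x_i$ lie in the annulus $a<\|x\|<ba$. Take a smooth function $\psi$, compactly supported in that annulus, with $\psi(x_i)=w_0-w_i$ for each nonzero $x_i$. Define

$$g(x)=\sum_{l\in\mathbb Z}b^{-2l}\psi(b^lx).$$

The terms have disjoint supports and uniformly bounded second derivatives. Thus $g$ has a Lipschitz derivative, and $\|g(x)\|\le c\|x\|^2$ for some $c>0$. Also $g(x_i)=w_0-w_i$ for $1\le i\le m$, and $g(tx)=t^2g(x)$ whenever $t=b^{-j}$. Fix a small $\varepsilon$ with $c\varepsilon\le\mu/2$.

*Step 3: omitted values.* We claim that there is $\delta>0$ for which the equation

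$$H(z)+g(\Pi_K(z))=t(y^*+s)+t^2(w_0+e) \tag{10}$$

has no solution in $B(0,\varepsilon)$ whenever $t=b^{-j}\le\delta$, $s\in L$, and $\|s\|,\|e\|\le\delta$.

Otherwise there are solutions along a sequence with $t,s,e\to0$. The left side of (10) has norm at least $\mu\|z\|/2$, so $z'=z/t$ stays bounded. It satisfies

$$H(z')+tg(\Pi_K(z'))=y^*+s+t(w_0+e).$$

Along a subsequence, $z'$ therefore converges to some $z_i$. By (7), eventually

$$s+t\bigl(w_0+e-g(\Pi_K(z'))\bigr)\in R_i.$$

Since $R_i$ is a cone invariant under $L$, we may remove $s$ and divide by $t$. Since it is closed, the limit $w_0-g(x_i)=w_i$ belongs to $R_i$. This contradiction proves the claim.

*Step 4: recurrence.* Write $S_n=S_n'+S_n''$ with $S_n'\in L$ and $S_n''\in L^\perp$. These are independent Gaussian walks, and the second is planar. Consider the events

$$\Lambda_n=\{\|S_n'/\sqrt n-y^*\|\le\delta/2,\ \|S_n''-w_0\|\le\delta/2\}.$$

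Let $T$ be the set of integers lying in some interval $[b^{2j},(1+\kappa)b^{2j}]$ with $b^{-j}\le\delta$. For $n$ in such an interval and $t=b^{-j}$, we have $1\le nt^2\le1+\kappa$ and

$$\frac{S_n}{n}=t\,\frac{S_n'/\sqrt n}{t\sqrt n}+t^2\,\frac{S_n''}{nt^2}.$$

Fix $\kappa>0$ small enough. Step 3 then shows that (9) is unsolvable whenever $n\in T$ and $\Lambda_n$ occurs.

Gaussian density bounds give constants $c_1,c_2>0$ with

$$P(\Lambda_n)\ge\frac{c_1}{n},\qquad P(\Lambda_n)\le\frac{c_2}{n},\qquad P(\Lambda_l\cap\Lambda_n)\le\frac{c_2^2}{l(n-l)}\quad(l<n).$$

With indices restricted to $T\cap[1,N]$, the sum $\sum P(\Lambda_n)$ is therefore at least a positive multiple of $\log N$ for large $N$, while $\sum\sum P(\Lambda_l\cap\Lambda_n)=O((\log N)^2)$. Kochen and Stone (1964) proved that when the first sum diverges, the probability that infinitely many events occur is at least

$$\limsup_{N\to\infty}\frac{(\sum P(\Lambda_n))^2}{\sum\sum P(\Lambda_l\cap\Lambda_n)}.$$

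This is positive, which completes the proof. ∎

*Proof of Theorem 3.* The determinant on each cell is a polynomial in $M$ that equals one at $M=I$. Hence almost every $M$ is nondegenerate.

For nondegenerate $M$, consider two or three distinct preimages $z_i$ of one value $y$. Put $x_i=\Pi_K(z_i)$ and $\nu_i=z_i-x_i=y-Mx_i$. The $x_i$ are distinct, and we claim that they are affinely independent. Suppose that three are collinear. The quadratic function $\langle x,y-Mx\rangle$ then vanishes at three points of their line, and so on the whole line. On the segment joining them, $x\in K$ and $y-Mx$ belongs to the polar cone $K^\circ$. Each $x+y-Mx$ is then a preimage of $y$ with projection $x$, contradicting finiteness.

Now fix $m\in\{2,3\}$ and cones $K_1,\dots,K_m$ from the finite family $\{K_z\}$, with lineality spaces $A_i$. Consider the open subset of $\prod_i(A_i\times K_i^\perp)$ on which the first components $x_i$ are affinely independent. There define

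$$\Psi_M\bigl((x_i,\nu_i)_i\bigr)=\bigl(M(x_i-x_1)+\nu_i-\nu_1\bigr)_{i=2}^m.$$

Its derivative with respect to $M$ is onto. By the parametric transversality theorem (Hirsch 1976), zero is a regular value of $\Psi_M$ for almost every $M$. We discard the exceptional matrices for all the finitely many choices of cones.

The map $\Psi_M$ is the restriction of a linear map. If it has a zero, that linear map is onto. So is the map $(y_i)\mapsto(y_i-y_1)_{i\ge2}$ on $\prod L_i$, where $L_i=MA_i+K_i^\perp$. Its kernel is isomorphic to $\bigcap L_i$. Hence any two or three distinct preimages of one value satisfy

$$\operatorname{codim}\bigcap_iL_{z_i}=\sum_i\operatorname{codim}L_{z_i}. \tag{11}$$

Suppose that $H$ is onto and $\dim U\ge k-2$. Choose $y^*$ and its preimages as in Step 1 above. Each $L_i$ is a proper subspace, since $L_i\subset R_i\ne\mathbb R^k$. By (11) there are at most two preimages. If there are two, then $L_1$ and $L_2$ are distinct hyperplanes, and each $R_i$ lies in a half-space bounded by $L_i$.

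In either case there is a vector $w$ outside every $R_i$. Preimages of $y^*+tw$ must accumulate at some $z_i$ as $t\downarrow0$, and then (7) gives $w\in R_i$, a contradiction. Thus surjectivity implies $\dim U\le k-3$. Conversely, if $H$ is not onto, then $\dim U=k$. ∎

## 5 APPLICATION: TWO COMPLEMENTARITY PROBLEMS

In both examples $C=K$ is a cone, $x_0=0$, and $f_\infty(0)=0$.

### 5.1 Almost-Sure Solvability at Degree Zero

Let $K=\mathbb R^4_+$ and

$$M=\mathbf 1\mathbf 1^{T}-\operatorname{diag}(1/a_i),\qquad a=(2/5,\,2/5,\,2/5,\,4/5).$$

We show that $\deg H=0$ and $U=\{0\}$. Write $a(I)=\sum_{i\in I}a_i$. On the orthant whose nonnegative coordinates are indexed by $I$, the determinant is

$$\det M_{II}=(1-a(I))\prod_{i\in I}(-1/a_i)\ne0.$$

Given $y$, put $s=\max_iy_i$ and $p_i=s-y_i$. The preimages of $y$ in this orthant have $z_i=a_i(t+p_i)$ for $i\in I$ and $z_i=-(t+p_i)$ otherwise, where

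$$(1-a(I))\,t=\sum_{i\in I}a_ip_i-s,\qquad t\ge0. \tag{12}$$

If $t>0$, the preimage is interior to the orthant and has index $\pm1$. For $y=-\mathbf 1$ there is one preimage for each $I$ with $a(I)<1$. These sets are the empty set, four singletons, and three pairs. Hence $\deg H=1-4+3=0$.

Now let $y\in U$. Suppose that $p_i=0$, $i\notin I$, and $a(I)<1<a(I)+a_i$. The equations (12) for $I$ and $I\cup\{i\}$ have the same right side and coefficients of opposite signs. That right side must vanish, since otherwise one equation gives $t>0$.

If $p_4=0$, apply this observation to $I=\{1\},\{2\},\{3\},\{1,2\}$. It gives $s=0$ and $p=0$, so $y=0$.

If $p_4>0$, apply it to $I=\{4\}$, obtaining $a_4p_4=s$. Then $z=(-p_1,-p_2,-p_3,a_4p_4)$ is a preimage. The orthants containing it have $I=\{4\}\cup J$, with $p_j=0$ for $j\in J$. Decreasing $y_4$ slightly makes the right side of (12) positive for all these $I$. Only $I=\{4\}$ then gives a solution, and that solution has $t>0$. So $z$ has nonzero index, contradicting $y\in U$.

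Thus $U=\{0\}$. Theorem 1 applies to every diffusive simulation that satisfies (a), has this linearization, and has a noise space of dimension at least three. This remains true for all matrices near $M$. Indeed, the degree stays zero, and because $\rho$ has a positive minimum on the unit sphere, the homotopy in Lemma 1 keeps every nonzero value essential.

Uniform convergence alone does not give solvability here. To see this, put $r(x)=\min\{x,Mx\}$, taken componentwise. This map vanishes only at the origin. Its degree is zero, because its bounded perturbation $\min\{x,Mx+\mathbf 1\}$ has eight zeros with the determinants counted above.

The zeros of $v(x)=r(x)-\mathbf 1$ lie in the interior of a box $[1/2,R]^4$. By Hopf's extension theorem (Hirsch 1976), a map of degree zero on a box can be changed in its interior to a continuous map without zeros. Let $\tilde v$ be the result of changing $v$ in this way.

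The point $x-v(x)$ always belongs to $K$. Hence $x$ cannot solve (1) if $\langle f(x),v(x)\rangle>0$. For all large $x\in K$,

$$\langle Mx,v(x)\rangle\ge\|r(x)\|^2-\langle Mx,\mathbf 1\rangle>0.$$

Let $\chi:\mathbb R^4\to[0,1]$ be continuous, have compact support, and equal one on a sufficiently large ball. Put $\varphi(x)=\chi(x)\tilde v(x)+(1-\chi(x))Mx$. Then $\langle\varphi,v\rangle>0$ on $K$ outside the box. On the box, which is interior to $K$, we have $\varphi\ne0$. So (1) has no solution for $f=\varphi$.

The functions $f_n(x)=\varphi(nx)/n$ therefore converge uniformly to $Mx$, but none of their variational inequalities has a solution. Adding averaged standard normal noise to this same sequence makes it diffusive. By Theorem 1, the noisy problems are almost surely solvable for all large $n$.

### 5.2 Failure in Codimension Two

Our second example shows that surjectivity is not always enough and that 3 cannot be replaced by 2 in (4). Let

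$$M=\frac19\begin{pmatrix}1&-1&-9\\1&-2&-9\\0&-3&-9\end{pmatrix},$$

and let $K$ be generated by the vectors $u_1,u_3,u_5,u_7$ of Table 1. Its polar is generated by $u_2,u_4,u_6,u_8$. With indices taken modulo 8, the cells are $K$, $K^\circ$, and the cones generated by $u_j,u_{j+1},u_{j+2}$. Put $v_j=H(u_j)$ and $\Gamma_j=\operatorname{cone}(v_j,v_{j+1},v_{j+2})$. The table and $\det M=1/81$ show that $M$ is nondegenerate.

Table 1: Generators of the Cells and Their Images

| $j$ | $u_j$ | $v_j$ | $\det(v_j,v_{j+1},v_{j+2})$ |
|---|---|---|---|
| 1 | (0, −9, 2) | (−1, 0, 1) | −1 |
| 2 | (1, 0, 0) | (1, 0, 0) | 1 |
| 3 | (0, 0, 1) | (−1, −1, −1) | −1 |
| 4 | (0, 1, 0) | (0, 1, 0) | 1 |
| 5 | (−9, 0, −1) | (0, 0, 1) | 1 |
| 6 | (1, −1, −9) | (1, −1, −9) | 9 |
| 7 | (−9, −9, 0) | (0, 1, 3) | 1 |
| 8 | (2, −2, −9) | (2, −2, −9) | −2 |

We have

$$v_2+v_3+v_4+v_5=0,\qquad v_5=v_1+v_2,\qquad v_2=v_4+9v_5+v_6.$$

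By the first relation, each nonzero $y$ is a positive combination of at most three of $v_2,\dots,v_5$. Suppose that two or three are used. By the other relations, $y$ is then interior to one of $\Gamma_1,\dots,\Gamma_4$, or relatively interior to the common face of $\Gamma_j$ and $\Gamma_{j+1}$ for some $j\le3$. In the latter case, the alternating determinants show that the two cones lie on opposite sides of that face. In both cases $H$ is a local homeomorphism at some preimage of $y$. Hence $\dim U\le1$, and $H$ is onto.

Next we show that $v_5\in U$. The preimage $u_5$ accounts for the cells with images $MK,\Gamma_3,\Gamma_4,\Gamma_5$. The preimage $u_1+u_2$ accounts for those with images $\Gamma_8,\Gamma_1$. There are no others: $K^\circ\subset\{y_3\le0\}$, and the representations

$$v_5=-v_2-v_3-v_4=(v_8-2v_6)/9=-2v_7-v_8-2v_1$$

exclude $\Gamma_2,\Gamma_6,\Gamma_7$.

Near $u_1+u_2$, all values of $H$ satisfy $y_2\le0$. Near $u_5$ they satisfy $y_2\ge-|y_1|$, since $MK\cup\Gamma_3\subset\{y_2\ge y_1\}$ and $\Gamma_4\cup\Gamma_5\subset\{y_2\ge-y_1\}$. Neither local image contains a neighborhood of $v_5$, so both indices are zero.

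Thus $\dim U=1=k-2$. For the Gaussian model supplied by Theorem 2, Theorem 1 gives $P(X_n\ne\emptyset)\to1$. Nevertheless, with probability one, $X_n$ is empty infinitely often.

## 6 CONCLUSIONS

We have shown that the almost-sure solvability and linear error bound of the sample-path method can survive at degree zero. For semialgebraic convex sets, a linearized normal map with an isolated zero, and diffusive simulations with nonsingular covariance, it suffices that the inessential values have codimension at least three. For polyhedral sets and nondegenerate Jacobians this condition is exact, and for almost every such Jacobian it is equivalent to surjectivity. We have not proved necessity for nonpolyhedral sets, for normal maps with singular pieces, or for singular noise covariance.

## REFERENCES

- Bochnak, J., M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Berlin: Springer.
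- Chazal, F., P. Skraba, and A. Patel. 2012. Computing well diagrams for vector fields on $\mathbb R^n$. *Applied Mathematics Letters* 25:1725–1728.
- Chen, X., A. Shapiro, and H. Sun. 2019. Convergence analysis of sample average approximation of two-stage stochastic generalized equations. *SIAM Journal on Optimization* 29:135–161.
- Dvoretzky, A., and P. Erdős. 1951. Some problems on random walk in space. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 353–367.
- Edelsbrunner, H., D. Morozov, and A. Patel. 2011. Quantifying transversality by measuring the robustness of intersections. *Foundations of Computational Mathematics* 11:345–361.
- Esseen, C.-G. 1968. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9:290–308.
- Facchinei, F., and J.-S. Pang. 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. New York: Springer.
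- Gowda, M. S., and J.-S. Pang. 1994. Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory. *Mathematics of Operations Research* 19:831–879.
- Gürkan, G., A. Y. Özge, and S. M. Robinson. 1996. Sample-path solution of stochastic variational inequalities, with applications to option pricing. In *Proceedings of the 1996 Winter Simulation Conference*.
- Gürkan, G., A. Y. Özge, and S. M. Robinson. 1999. Sample-path solution of stochastic variational inequalities. *Mathematical Programming* 84:313–333.
- Ha, C. D. 1987. Application of degree theory in stability of the complementarity problem. *Mathematics of Operations Research* 12:368–376.
- Hirsch, M. W. 1976. *Differential Topology*. New York: Springer.
- Howe, R. 1983. On a class of linear complementarity problems of variable degree. In *Homotopy Methods and Global Convergence*. New York: Plenum Press.
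- Kelly, L. M., and L. T. Watson. 1979. Q-matrices and spherical geometry. *Linear Algebra and Its Applications* 25:175–189.
- King, A. J., and R. T. Rockafellar. 1993. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Mathematics of Operations Research* 18:148–162.
- Kochen, S., and C. Stone. 1964. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics* 8:248–251.
- Kuhn, D., and R. Löwen. 1987. Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$. *Linear Algebra and Its Applications* 96:109–129.
- Lu, S., and A. Budhiraja. 2013. Confidence regions for stochastic variational inequalities. *Mathematics of Operations Research* 38:545–568.
- Ralph, D. 1994. On branching numbers of normal manifolds. *Nonlinear Analysis* 22:1041–1050.
- Robinson, S. M. 1992. Normal maps induced by linear transformations. *Mathematics of Operations Research* 17:691–714.
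- Shapiro, A. 2003. Monte Carlo sampling methods. In *Stochastic Programming*, ed. A. Ruszczyński and A. Shapiro, 353–425. Amsterdam: Elsevier.
- van der Vaart, A. W., and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. New York: Springer.
- Yomdin, Y., and G. Comte. 2004. *Tame Geometry with Application in Smooth Analysis*. Berlin: Springer.
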